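# How Closely Does Asynchronous Projective Splitting Resemble the ADMM? An Instance-by-Instance Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eckstein's asynchronous projective splitting method for $n$-block convex programs has subproblems and multiplier updates like those of the ADMM. This paper compares the behavior of the two methods on each individual problem having a KKT point. We assume bounded delays, parameters within fixed bounds, and a first iteration that processes every block. We count the iterations needed to reach a given KKT residual, in the worst case over a ball of starting points centered at a solution. Up to a constant factor in the tolerance, and constant and logarithmic factors in the count, the asynchronous method is never slower than the parallel ADMM with penalty $\sqrt n$. In the same sense its synchronous version is never faster, however the proximal parameters are varied within their bounds. The constants depend on $n$ and the operating bounds, but not on the problem data. The results extend to monotone inclusions. In that setting, a linear example with $n=2$ shows that no other penalty can replace $\sqrt n$, even if every proximal parameter equals that other penalty. Finally, on a small linear program, a run with specially chosen parameters that updates one block at a time is exponentially faster than every synchronous run.

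## 1 Introduction

Let $n\ge2$, let $f_1,\dots,f_n$ be closed proper convex functions on Euclidean spaces, and let $M_1,\dots,M_n$ be matrices. We are interested in decomposition methods for

$$
\min\ \sum_{i=1}^n f_i(s_i)\qquad\text{subject to}\qquad \sum_{i=1}^n M_is_i=b. \tag{1}
$$

One classical approach rewrites the constraint as $M_is_i=c_i$, $\sum_ic_i=b$, and applies the two-block alternating direction method of multipliers with a penalty $\beta>0$ [1, Section 7.3]. We call this method the *parallel ADMM*. It is an application of Spingarn's method of partial inverses [16], and it solves all $n$ subproblems at every iteration.

Building on [4, 8], Eckstein [6] derived a projective splitting method for (1) whose subproblems have the same form. It can process blocks asynchronously, and its proximal parameters may change with the block and the iteration. It is described in [6] as resembling the ADMM, on the evidence of its formulas. We ask whether the resemblance extends to performance. If the ADMM is fast on a particular problem, for whatever reason, must the asynchronous method be fast on that problem? If the ADMM is slow, can the free proximal parameters help?

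Earlier work leaves these questions unanswered:

- Spingarn's method is one particular parameter setting of projective splitting [8]. Projective splitting has also been placed within more general proximal frameworks [2, 9]. Neither fact compares the speeds of different settings.
- Machado [12] and Johnstone and Eckstein [10] prove rates for synchronous projective splitting over classes of problems. These include an $O(\varepsilon^{-2})$ bound for reaching residual $\varepsilon$, ergodic rates, and linear convergence under strong monotonicity and cocoercivity. Rates for asynchronous operation are left to future work in [10].
- Other asynchronous variants of the ADMM, such as [3, 18], have their own analyses, again over problem classes.

Our comparison concerns one instance at a time. Fix a ball of radius $R$ around a primal-dual solution. Let $N(\varepsilon)$ be the number of iterations that the parallel ADMM with $\beta=\sqrt n$ needs to reach residual $\varepsilon$ from every point of that ball. Let $K(\varepsilon)$ be the number needed by a given run of the projective method, and put $\Lambda=\log(e+R/\varepsilon)$. Under the operating conditions of [6], with all blocks processed initially, we prove that every run starting in the ball satisfies

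$$
K(C_1\varepsilon)\le C\,N(\varepsilon)\,\Lambda\,\log\big(eN(\varepsilon)\big).
$$

We also prove that the ball contains a point from which every *synchronous* run satisfies

$$
K(\varepsilon)\ge N(4\varepsilon)/(C\Lambda).
$$

Here $C$ and $C_1$ depend only on $n$ and the bounds on the delays, parameters and relative errors. The first inequality carries residual complexity bounds for the parallel ADMM over to the asynchronous method. The second limits what tuning within fixed bounds can achieve in synchronous operation, even with knowledge of the solution. We make no attempt to optimize the constants, and constant-factor gains may well matter in practice.

Section 2 works with general monotone inclusions and bounds the distance between a run and a proximal point trajectory, using the accumulated multiplier stepsize as a clock. Section 3 converts this estimate into the two inequalities above. Section 4 specializes them to the ADMM and derives an $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ asynchronous bound for sufficiently strongly convex $f_i$. It then gives the two examples mentioned in the abstract.

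## 2 Block-Iterative Splitting and a Proximal Point Trajectory

Let $\mathcal H_0,\dots,\mathcal H_n$ be real Hilbert spaces. For $i=1,\dots,n$, let $T_i$ be maximal monotone on $\mathcal H_i$ and let $L_i:\mathcal H_0\to\mathcal H_i$ be bounded and linear. The problem is

$$
0\in\sum_{i=1}^nL_i^*T_i(L_iz). \tag{2}
$$

Write $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_n$, $T=T_1\times\dots\times T_n$ and $Lz=(L_1z,\dots,L_nz)$. Define

$$
\mathcal W=\ker L^*,\qquad \mathcal P=\mathcal H_0\times\mathcal W,\qquad Z=\{(z,w)\in\mathcal P\mid w\in T(Lz)\}.
$$

All products carry the usual Hilbert norm.

**Assumption 1.** *The Kuhn–Tucker set $Z$ is nonempty, and there is $\underline L>0$ such that $\|Lz\|\ge\underline L\|z\|$ for all $z$.*

The second condition holds whenever one of the $L_i$ is the identity. In the application to (1), all of them are.

**Algorithm 1** ([6, Algorithm 1]). Start from $p^0=(z^0,w^0)\in\mathcal P$. For $k=0,1,\dots$:

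1. For each $i$ in a set $I_k\subseteq\{1,\dots,n\}$, take an index $d=d(i,k)\in\{0,\dots,k\}$ and find $(x_i^k,y_i^k)\in\operatorname{Gph}T_i$ with
$$x_i^k+\mu_{ik}y_i^k=L_iz^{d}+\mu_{ik}w_i^{d}+e_i^k .$$
For the other $i$, set $(x_i^k,y_i^k)=(x_i^{k-1},y_i^{k-1})$.
2. Put $g^k=(L^*y^k,\operatorname{proj}_{\mathcal W}x^k)$. If $g^k=0$, let $\theta_k=0$. Otherwise let
$$\theta_k=\rho_k\max\{0,\langle Lz^k-x^k,y^k-w^k\rangle\}/\|g^k\|^2 .$$
3. Set $p^{k+1}=(z^{k+1},w^{k+1})=p^k-\theta_kg^k$.

**Assumption 2.** *Algorithm 1 is operated as follows.*

1. *$I_0=\{1,\dots,n\}$, and every $i$ belongs to $I_k$ at least once in any $M$ consecutive iterations.*
2. *$k-d(i,k)\le D$ whenever $i\in I_k$.*
3. *$0<\underline\rho\le\rho_k\le\bar\rho<2$ and $0<\underline\mu\le\mu_{ik}\le\bar\mu$.*
4. *For a fixed $\sigma\in[0,1)$, the errors in step 1 satisfy*
$$
\langle e_i^k,L_iz^d-x_i^k\rangle\ge-\sigma\|L_iz^d-x_i^k\|^2,\qquad
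\langle e_i^k,y_i^k-w_i^d\rangle\le\sigma\mu_{ik}\|y_i^k-w_i^d\|^2 .
$$

Apart from the condition on $I_0$, which is the initialization of [4], these conditions come from [6, Assumption 5]. A *run* is any execution of Algorithm 1 satisfying them, regardless of how the choices are made. It is *synchronous* if $I_k=\{1,\dots,n\}$ and $d(i,k)=k$ for all $i,k$.

Both assumptions remain in force throughout. A *constant* is a positive number depending only on

$$
\|L\|,\ \underline L,\ M,\ D,\ \underline\rho,\ \bar\rho,\ \underline\mu,\ \bar\mu,\ \sigma .
$$

The letter $C$ denotes a constant whose value may change between occurrences. In particular, constants do not depend on the $T_i$ or on the dimension.

We first introduce the operator that defines the reference trajectory. It is Spingarn's partial inverse [16], written in the coordinates of $\mathcal P$. For $x,y\in\mathcal H$, put

$$
q(x,y)=\big((L^*L)^{-1}L^*x,\ \operatorname{proj}_{\mathcal W}y\big),\qquad
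g(x,y)=\big(L^*y,\ \operatorname{proj}_{\mathcal W}x\big).
$$

Let $A$ be the operator on $\mathcal P$ with graph $\{(q(x,y),g(x,y))\mid (x,y)\in\operatorname{Gph}T\}$.

**Lemma 3.** *The operator $A$ is maximal monotone and $A^{-1}(0)=Z$. For $p=(z,w)\in\mathcal P$, $q=q(x,y)$ and $g=g(x,y)$,*

$$
\langle g,p-q\rangle=\langle Lz-x,y-w\rangle,\qquad
\|g\|+\|p-q\|\le C\|(Lz-x,y-w)\|. \tag{3}
$$

*Proof.* By Assumption 1, $\operatorname{im}L$ is closed and $L(L^*L)^{-1}L^*$ is the orthogonal projector onto $\operatorname{im}L=\mathcal W^\perp$. Hence $(x,y)\mapsto(q,g)$ is a linear bijection from $\mathcal H^2$ to $\mathcal P^2$, of norm at most $C$, with $\langle q,g\rangle=\langle x,y\rangle$. This map and its inverse preserve monotonicity of sets, so they preserve maximality.

We have $g=0$ exactly when $x\in\operatorname{im}L$ and $y\in\mathcal W$, which gives $A^{-1}(0)=Z$. Finally, the bijection sends $(Lz,w)$ to $(p,0)$. It therefore sends $(x-Lz,y-w)$ to $(q-p,g)$, and (3) follows. □

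Set

$$
h=1/\|L\|,\qquad J_\lambda=(I+\lambda A)^{-1},\qquad J=J_h .
$$

Our reference method is the iteration $p\mapsto Jp$. Section 4 identifies it with the parallel ADMM in the case of problem (1). Write $|A|(p)=\inf\{\|g\|\mid g\in Ap\}$ and $\gamma_j(p)=\|J^jp-J^{j+1}p\|/h$. We will use the standard properties

$$
|A|(J^{j+1}p)\le\gamma_j(p)\le|A|(J^jp),\qquad
h^2\sum_{j\ge0}\big(\gamma_j(p)-\gamma_j(p')\big)^2\le\|p-p'\|^2 . \tag{4}
$$

The first follows from $(p-Jp)/h\in A(Jp)$, nonexpansiveness, and $J(p+hg)=p$ for $g\in Ap$. It shows that $\gamma_j(p)$ is nonincreasing in $j$. The second follows by summing the firm nonexpansiveness inequality along two orbits.

For a given run, let $q^k=q(x^k,y^k)$, so that $g^k\in Aq^k$. Put $S=M+D$ and $\alpha=2/\bar\rho-1>0$. Let $\delta_k=\|p^{k+1}-p^k\|=\theta_k\|g^k\|$, with $\delta_k=0$ for $k<0$, and define

$$
t_k=\sum_{0\le j<k}\theta_j,\qquad
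E(a,b)=\sum_{a\le k<b}\delta_k^2,\qquad
Q(a,b)=\sum_{a\le k<b}\theta_k^2,\qquad
\omega_k=E(k-S,k+1)^{1/2}.
$$

Counting the occurrences of each $\delta_j^2$ gives

$$
\sum_{a\le k<b}\omega_k^2\le(S+1)E(a-S,b). \tag{5}
$$

By (3) and the definition of $\theta_k$,

$$
\theta_k\langle g^k,p^k-q^k\rangle=\delta_k^2/\rho_k,\qquad\text{and hence}\qquad \delta_k\le2\|p^k-q^k\|. \tag{6}
$$

For $p^*\in Z$ we have $\langle g^k,q^k-p^*\rangle\ge0$, so (6) yields the usual Fejér inequality

$$
\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-\alpha\delta_k^2. \tag{7}
$$

The next lemma bounds the residuals by recent steps. For synchronous runs, an estimate like its first part appears in [10, Lemma 8].

**Lemma 4.** *Every run has the following properties.*

1. *$\|g^k\|+\|p^k-q^k\|\le C\omega_k$ for $k\ge0$.*
2. *$\|g^k\|+\|p^k-q^k\|\le C\omega_{k-1}$ for $k\ge1$.*
3. *If the run is synchronous, then $\theta_k\le C$ for all $k$.*

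*Proof.* Fix $k$. Put $(\hat x,\hat y)=(Lz^k-x^k,y^k-w^k)$ and $r_k=\|(\hat x,\hat y)\|$. By (3), the first two claims follow from the corresponding bounds on $r_k$.

The pair $(x_i^k,y_i^k)$ was computed from some iterate $p^{\ell_i}$ with $\max\{0,k-S\}\le\ell_i\le k$, using some parameter $\mu$. Put $\tilde x_i=L_iz^{\ell_i}-x_i^k$ and $\tilde y_i=y_i^k-w_i^{\ell_i}$. The error in that computation was $\mu\tilde y_i-\tilde x_i$. Assumption 2(4) therefore says

$$
\mu\langle\tilde x_i,\tilde y_i\rangle\ge(1-\sigma)\|\tilde x_i\|^2,\qquad
\langle\tilde x_i,\tilde y_i\rangle\ge(1-\sigma)\mu\|\tilde y_i\|^2 .
$$

With $\kappa=(1-\sigma)/(\bar\mu+1/\underline\mu)$, we obtain

$$
\langle\tilde x,\tilde y\rangle\ge\kappa\|(\tilde x,\tilde y)\|^2. \tag{8}
$$

Telescoping in each block and using the Cauchy–Schwarz inequality,

$$
\|(\hat x,\hat y)-(\tilde x,\tilde y)\|^2\le S\max\{1,\|L\|^2\}\,E(k-S,k).
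$$

Expanding both sides of (8) about $(\hat x,\hat y)$ and applying Young's inequality now gives

$$
\tfrac\kappa2r_k^2\le\langle\hat x,\hat y\rangle+CE(k-S,k). \tag{9}
$$

By (3) and the definition of $\theta_k$, we have $\langle\hat x,\hat y\rangle\le\delta_k\|g^k\|/\underline\rho\le C\delta_kr_k$. This holds also when $\theta_k=0$. Together with (9), it implies $r_k\le C\omega_k$.

For $k\ge1$, let $(x',y')=(Lz^k-x^{k-1},y^{k-1}-w^k)$. Its norm $r'$ satisfies $r'\le r_{k-1}+C\delta_{k-1}\le C\omega_{k-1}$. Monotonicity of $T$ gives $\langle\hat x-x',\hat y-y'\rangle\le0$, so $\langle\hat x,\hat y\rangle\le r_kr'+r'^2$. Since $E(k-S,k)\le\omega_{k-1}^2$, inequality (9) implies $r_k\le C\omega_{k-1}$.

In a synchronous run, $(\tilde x,\tilde y)=(\hat x,\hat y)$. Then (8) and (3) give $\kappa r_k^2\le C\|g^k\|r_k$. By (6), $\theta_k\|g^k\|\le Cr_k\le C\|g^k\|$, which proves the last claim. □

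We now compare a run with the reference iteration. Comparing discretizations of a monotone evolution on the clock given by their accumulated stepsizes is a classical technique [11, 13, 14]. In the present setting, identity (6) gives the run's own discretization error a favorable sign. The remaining error is proportional to the speed of the reference path.

**Proposition 5.** *Fix a run, an index $a\ge0$ and a point $\pi\in\mathcal P$. Let $Y:[t_a,\infty)\to\mathcal P$ be the piecewise affine interpolant of the values $Y(t_a+jh)=J^j\pi$. For every $b\ge a$,*

$$
\|p^b-Y(t_b)\|^2+\alpha E(a,b)\le\|p^a-\pi\|^2+C\sum_{a\le k<b}\omega_k\int_{t_k}^{t_{k+1}}\|Y'(t)\|\,dt. \tag{10}
$$

*Proof.* Let $P(t)=p^k-(t-t_k)g^k$ on $[t_k,t_{k+1}]$. Take $t$ in the interior of this interval and of $[t_a+jh,t_a+(j+1)h]$. Then $g'=-Y'(t)$ belongs to $A(J^{j+1}\pi)$, and $Y(t)=J^{j+1}\pi+h'g'$ for some $h'\in[0,h]$. Monotonicity gives $\langle g^k-g',q^k-J^{j+1}\pi\rangle\ge0$. Therefore

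$$
\begin{aligned}
\frac12\frac d{dt}\|P-Y\|^2
&=-\langle g^k-g',P-Y\rangle\\
&\le-\langle g^k-g',P-q^k-h'g'\rangle\\
&\le-\langle g^k,P-q^k\rangle+\|g'\|\big(\|P-q^k\|+h\|g^k\|\big).
\end{aligned}
$$

Since $\|P-q^k\|\le\|p^k-q^k\|+\delta_k$, Lemma 4(1) bounds the last parenthesis by $C\omega_k$. By (6),

$$
2\int_{t_k}^{t_{k+1}}\langle g^k,P(t)-q^k\rangle\,dt=(2/\rho_k-1)\delta_k^2\ge\alpha\delta_k^2 .
$$

Integrating and summing over $k$ proves (10). Iterations with $\theta_k=0$ contribute nothing to either side. □

**Corollary 6.** *Suppose $|A|(p^0)\le\eta<\infty$, and take $a=0$ and $\pi=p^0$ above. Then, for all $k$,*

$$
\|p^k-Y(t_k)\|^2+E(0,k)\le C\eta^2Q(0,k).
$$

*Proof.* By (4), $\|Y'\|\le\eta$. By Cauchy–Schwarz and (5), the right side of (10) with $b=k$ is at most

$$
C\eta\sqrt{Q(0,k)E(0,k)}\le\tfrac\alpha2E(0,k)+C\eta^2Q(0,k).
$$

Move the first term to the left side. □

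Thus, if the $\theta_k$ are bounded and the reference iteration moves at a speed comparable to $\eta$, the two paths separate by only $O(\eta\sqrt k)$ while the reference path has length of order $\eta t_k$.

## 3 Iteration Counts on a Fixed Problem Instance

Fix $p^*\in Z$ and $R>0$, and let $B$ be the closed ball in $\mathcal P$ with center $p^*$ and radius $R$. Every $J_\lambda$ maps $B$ into itself. By (7), a run starting in $B$ stays there and satisfies $E(0,\infty)\le R^2/\alpha$.

**Definition 7.** *For $\varepsilon>0$, let $\Lambda=\log(e+R/\varepsilon)$ and*

$$
N(\varepsilon)=\min\{N\ge1\mid\gamma_{N-1}(p)\le\varepsilon\ \text{ for all }p\in B\}.
$$

*For a given run, let $K(\varepsilon)=\inf\{K\ge1\mid\|g^{K-1}\|\le\varepsilon\}$.*

Both counts use the same stopping test: the method has produced $(x,y)\in\operatorname{Gph}T$ with $\|g(x,y)\|\le\varepsilon$. Taking $p'=p^*$ in (4) gives

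$$
\gamma_0(p)\le R/h\quad(p\in B),\qquad N(\varepsilon)\le\lceil R^2/(h\varepsilon)^2\rceil. \tag{11}
$$

On a particular instance, $N(\varepsilon)$ can be far smaller than this bound.

In an asynchronous run, $\theta_k$ may be zero or very large. We first show that short steps cannot predominate for long. Define

$$
\nu_k=\min\{\theta_k/h,1\}^2 .
$$

**Lemma 8.** *If $p^0\in B$, $K\ge1$, and $\|g^k\|>\varepsilon$ for all $k<K$, then $K\le C\big(\Lambda+\sum_{k<K}\nu_k\big)$.*

*Proof.* We have $\delta_k=\theta_k\|g^k\|$ and $\delta_k\le2\|p^k-q^k\|$. Lemma 4(2) thus provides a constant $C_0$ with $\delta_k^2\le C_0\nu_k\omega_{k-1}^2$ for $k\ge1$.

Fix $k\ge0$ and put $U_j=E(k-S,j+1)$ for $j\ge k$. Then $U_k=\omega_k^2$ and $U_j\ge\omega_j^2$, so $U_j\le(1+C_0\nu_j)U_{j-1}$ for $j>k$. With $X=C_0\sum_{j=k+1}^{k+S+1}\nu_j$, it follows that

$$
\omega_{k+S+1}^2=U_{k+S+1}-U_k\le(e^X-1)\omega_k^2\le e^{2X-1}\omega_k^2 .
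$$

The last step uses $e^X-1\le Xe^X$ and $X\le e^{X-1}$. Apply this inequality $m=\lfloor(K-1)/(S+1)\rfloor$ times, starting from $\omega_0=\delta_0\le2R$. Using Lemma 4(1), we get

$$
\varepsilon^2/C\le\omega_{m(S+1)}^2\le4R^2\exp\Big(2C_0\sum_{k<K}\nu_k-m\Big).
$$

Taking logarithms proves the claim. □

The central step is to show that, once enough clock time has passed for the reference method to finish, the run has used up a fixed fraction of its remaining squared step lengths. The proof ends with Widman's hole-filling device [17].

**Lemma 9.** *There are constants $C_1\ge1$ and $\vartheta\in(0,1)$ with the following property. Let $p^0\in B$ and suppose $\|g^k\|>C_1\varepsilon$ for all $k<K$. If $0\le a\le m<c\le K$ satisfy*

$$
t_c-t_m\ge hN(\varepsilon),\qquad \|g^m\|^2Q(m,c)\le3E(a,c), \tag{12}
$$

*then $E(c,K)\le\vartheta E(a-S,K)$.*

*Proof.* Put $\bar E=E(a-S,c)$, $\lambda=Q(m,c)^{1/2}>0$ and $\pi=J_\lambda p^m\in B$. The map $I-J_\lambda$ is nonexpansive and sends $q^m+\lambda g^m$ to $\lambda g^m$. By Lemma 4(1) and (12),

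$$
\|p^m-\pi\|\le\|p^m-q^m\|+2\lambda\|g^m\|\le C\bar E^{1/2}.
$$

Since $(p^m-\pi)/\lambda\in A\pi$, we also have $|A|(\pi)\le C\bar E^{1/2}/\lambda$.

Start the path $Y$ of Proposition 5 from $\pi$ at time $t_m$. By (4), its speed never exceeds $C\bar E^{1/2}/\lambda$. Because $\pi\in B$, the first condition in (12) shows that its speed is at most $\varepsilon$ after time $t_c$. Thus (10) gives

$$
\alpha E(m,K)\le C\bar E+\frac{C\bar E^{1/2}}\lambda\sum_{m\le k<c}\theta_k\omega_k+C\sum_{c\le k<K}\varepsilon\theta_k\omega_k .
$$

By Cauchy–Schwarz and (5), the first sum is at most $\lambda((S+1)\bar E)^{1/2}$. In the second sum, $\varepsilon\theta_k\le\delta_k/C_1\le\omega_k/C_1$, so (5) bounds that sum by $(S+1)(\bar E+E(c,K))/C_1$. Consequently

$$
\alpha E(c,K)\le C'\bar E+\frac{C'}{C_1}\big(\bar E+E(c,K)\big),
$$

where the constant $C'$ does not depend on $C_1$.

Choose $C_1=\max\{1,2C'/\alpha\}$. Then $E(c,K)\le H\bar E$ with $H=4C'/\alpha$. Since $\bar E=E(a-S,K)-E(c,K)$, the conclusion holds with $\vartheta=H/(H+1)$. □

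It remains to find enough triples satisfying (12). Doing so yields the main result.

**Proposition 10.** *Under Assumptions 1 and 2, every run starting in $B$ satisfies, for every $\varepsilon>0$,*

$$
K(C_1\varepsilon)\le C\,N(\varepsilon)\,\Lambda\,\log\big(eN(\varepsilon)\big). \tag{13}
$$

*If $\theta_k\le h\Theta$ for all $k$, where $\Theta\ge1$, the last factor may be replaced by $\log(e\Theta)$. In particular, it may be omitted for synchronous runs.*

*Proof.* Write $N=N(\varepsilon)$. Allow $\Theta=\infty$, and set

$$
\Theta'=\min\{\Theta,N\},\qquad l=\lceil\log_2(2\Theta'^2)\rceil,\qquad N'=N+S .
$$

Let $K\ge1$ be any integer with $\|g^k\|>C_1\varepsilon$ for all $k<K$. It suffices to prove $K\le CNl\Lambda$. The synchronous assertion then follows from Lemma 4(3).

We divide the iterations into stages. Put $k_0=0$, and let $k_{i+1}$ be the least index with $\sum_{k_i\le k<k_{i+1}}\nu_k\ge N'$, for as long as such an index not exceeding $K$ exists. This produces $u\ge0$ stages $[k_i,k_{i+1})$, $i=0,\dots,u-1$. Write $Q_i=Q(k_i,k_{i+1})$.

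Because $\nu_k\le1$, $\theta_k\ge h\nu_k$ and $\theta_k^2\ge h^2\nu_k$, each stage satisfies

$$
k_{i+1}-k_i\ge S,\qquad t_{k_{i+1}}-t_{k_i}\ge hN,\qquad Q_i\ge h^2N',\qquad \sum_{k_i\le k<k_{i+1}}\nu_k\le2N'. \tag{14}
$$

We claim that

$$
E(k_{i+l+2},K)\le\vartheta E(k_i,K)\qquad\text{whenever } i+l+2\le u. \tag{15}
$$

Consider the $l+1$ stages numbered $i+1,\dots,i+l+1$. If one contains an iteration $m$ with $\theta_m>hN$, then (12) holds with $a=m$ and $c=m+1$.

Otherwise $\theta_k\le h\Theta'$ throughout these stages, and so $\theta_k^2\le h^2\Theta'^2\nu_k$. By (14), their values $Q_j$ all lie in $[h^2N',2^lh^2N']$. Hence $Q_{j+1}\le2Q_j$ for some $j\in\{i+1,\dots,i+l\}$. Take $a=k_j$ and $c=k_{j+2}$, and let $m$ minimize $\|g^m\|$ over stage $j$. The interval $[m,c)$ contains stage $j+1$, so $t_c-t_m\ge hN$. Moreover,

$$
\|g^m\|^2Q(m,c)\le3\|g^m\|^2Q_j\le3E(a,c).
$$

Thus (12) holds again. In both cases $a-S\ge k_i$ and $c\le k_{i+l+2}$, so Lemma 9 proves (15).

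If $u\ge1$, repeated use of (15) gives

$$
h^2\varepsilon^2\le\varepsilon^2Q_{u-1}\le E(k_{u-1},K)\le\vartheta^{\lfloor(u-1)/(l+2)\rfloor}R^2/\alpha .
$$

Therefore $u\le Cl\Lambda$. Finally, $\sum_{k<K}\nu_k\le2N'(u+1)$, and Lemma 8 gives $K\le CNl\Lambda$. □

We turn to the opposite inequality. A run can finish early during a slow phase of the reference iteration only by taking large values of $\theta_k$.

**Lemma 11.** *Let $\eta>0$. Suppose $|A|(p^0)\le\eta$ and $\gamma_j(p^0)\ge\eta/2$ for $0\le j<m$. If a run from $p^0$ has $\|g^k\|\le\eta/4$, then*

$$
m\le C\sum_{j=0}^k(1+\theta_j^2).
$$

*Proof.* Denote the sum by $V\ge1$. Corollary 6, applied at $k$ and $k+1$, and Lemma 4(1) give $\|q^k-Y(t_k)\|^2\le C\eta^2V$.

Let $j_0=\lfloor t_k/h\rfloor$, so that $j_0\le CV$. Since $Y$ has speed at most $\eta$, we obtain $\|q^k-J^{j_0}p^0\|^2\le C\eta^2V$.

Now $\gamma_j(q^k)\le\|g^k\|\le\eta/4$ for all $j$, whereas $\gamma_j(J^{j_0}p^0)\ge\eta/2$ for $0\le j<m-j_0$. The second part of (4) yields

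$$
(m-j_0)h^2\eta^2/16\le C\eta^2V,
$$

and hence $m\le CV$. □

**Proposition 12.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a point $p^0\in B$ such that every run from $p^0$ satisfies*

$$
\sum_{k<K(\varepsilon)}(1+\theta_k^2)\ge\frac{N(4\varepsilon)}{C\Lambda}. \tag{16}
$$

*In particular, every synchronous run from $p^0$ has $K(\varepsilon)\ge N(4\varepsilon)/(C\Lambda)$.*

*Proof.* Let $N=N(4\varepsilon)$. The case $N=1$ is immediate. Otherwise, by (11), some $p\in B$ has

$$
R/h\ge\gamma_0(p)\ge\dots\ge\gamma_{N-2}(p)>4\varepsilon .
$$

At most $C\Lambda$ intervals of the form $(t,2t]$ cover $(4\varepsilon,R/h]$. One of them therefore contains consecutive terms $\gamma_j(p),\dots,\gamma_{j+m}(p)$ of this list, with $m+1\ge(N-1)/(C\Lambda)$.

Put $\eta=\gamma_j(p)>4\varepsilon$ and $p^0=J^{j+1}p\in B$. By (4), the hypotheses of Lemma 11 hold. Apply that lemma with $k=K(\varepsilon)-1$, which is finite by Proposition 10, to obtain (16). Lemma 4(3) gives the last assertion. □

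Together, the two propositions compare the worst asynchronous operation with the best synchronous operation.

**Corollary 13.** *Let $K_{\rm sync}(\varepsilon)$ be the supremum, over $p^0\in B$, of the least $K(\varepsilon)$ attained by a synchronous run from $p^0$. Then every run starting in $B$ satisfies*

$$
K(4C_1\varepsilon)\le C\Lambda^3K_{\rm sync}(\varepsilon).
$$

*Proof.* Apply (13) at $4\varepsilon$. Proposition 12 gives $N(4\varepsilon)\le C\Lambda K_{\rm sync}(\varepsilon)$, and (11) gives $\log(eN(4\varepsilon))\le C\Lambda$. □

## 4 The ADMM-Like Algorithm and the ADMM

From now on, every $L_i$ is the identity. Then $\mathcal W=\{w\mid\sum_iw_i=0\}$ and $h=1/\sqrt n$. A bar over a vector denotes its average over the blocks. Spingarn's method with parameter $\beta>0$ maps $(z,w)\in\mathcal P$ to $(z^+,w^+)$, where

$$
(x_i,y_i)\in\operatorname{Gph}T_i,\qquad x_i+\beta y_i=z+\beta w_i,\qquad z^+=\bar x,\qquad w_i^+=y_i-\bar y. \tag{17}
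$$

The following identification is known [16, 8]. We repeat the calculation because the value of the parameter matters.

**Lemma 14.** *For $\beta=\sqrt n$, the map (17) is $J$, and $g(x,y)=(p-Jp)/h$ for $p=(z,w)$.*

*Proof.* Here $q(x,y)=(z^+,w^+)$ and $g(x,y)=(n\bar y,(x_i-\bar x)_i)$. Averaging in (17) gives $z=\bar x+\beta\bar y$ and $w_i=y_i-\bar y+(x_i-\bar x)/\beta$. For $\beta=\sqrt n$, these equations say that $p=q(x,y)+hg(x,y)$. □

For problem (1), choose $b_i$ with $\sum_ib_i=b$, and take

$$
T_i=\partial F_i,\qquad F_i(z)=f_i^*(-M_i^\top z)+\langle b_i,z\rangle .
$$

As in [6, Assumptions 16 and 17], suppose that (1) has a KKT point and that each operator $-M_i\circ\partial f_i^*\circ(-M_i^\top)$ is maximal monotone. Then Assumption 1 holds. The standard dual calculation [6, Proposition 18] gives $y_i=b_i-M_is_i^+$ and turns (17) into

$$
\begin{gathered}
s_i^+\in\operatorname*{Arg\,min}_{s_i}\Big\{f_i(s_i)+\langle z,M_is_i\rangle+\tfrac\beta2\|M_is_i-c_i\|^2\Big\},\\
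r=\sum_iM_is_i^+-b,\qquad c_i^+=M_is_i^+-r/n,\qquad z^+=z+\beta r/n,
\end{gathered}
$$

where $c_i=b_i-w_i$. This is the parallel ADMM.

With the same $T_i$, Algorithm 1 is the ADMM-like method of [6, Section 4]. (The listing there omits the positive part in $\theta_k$, but it is analyzed as an instance of Algorithm 1, and we retain the positive part.) Each stored pair comes with a primal point $s_i^k$ such that $-M_i^\top x_i^k\in\partial f_i(s_i^k)$, and

$$
\|g^k\|^2=\Big\|\sum_iM_is_i^k-b\Big\|^2+\sum_i\|x_i^k-\bar x^k\|^2 .
$$

The stopping test thus measures the constraint violation and the disagreement among the block multipliers. Propositions 10 and 12 become the two inequalities stated in the introduction.

As an illustration, we transfer a rate of Davis and Yin [5] to asynchronous operation.

**Corollary 15.** *Suppose each $T_i$ is the gradient of a convex function and is Lipschitz continuous with constant at most $1/\sqrt n$. Then every run starting in $B$ satisfies*

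$$
K(\varepsilon)\le C(1+R/\varepsilon)\Lambda^2 .
$$

*For problem (1), the hypothesis holds if each $f_i$ is strongly convex with modulus at least $\sqrt n\|M_i\|^2$.*

*Proof.* We use the following case of [5, Theorem 3.3]. Let $f$ and $F$ be closed proper convex functions, with $\nabla F$ being $(1/\beta)$-Lipschitz. Suppose the Douglas–Rachford iteration

$$
\xi^{j+1}=\xi^j+\operatorname{prox}_{\beta f}\big(2\operatorname{prox}_{\beta F}\xi^j-\xi^j\big)-\operatorname{prox}_{\beta F}\xi^j
$$

has a fixed point $\xi^*$. Then $\|\xi^j-\xi^{j+1}\|\le c\|\xi^0-\xi^*\|/j$ for $j\ge1$, where $c$ is an absolute constant.

In the variable $\xi=Lz+\beta w$, iteration (17) has this form, with $\nabla F=T$ and $f$ the indicator of $\operatorname{im}L$; see [7]. For $\beta=\sqrt n$ we have $\|\xi\|=\sqrt n\|(z,w)\|$. Hence $\gamma_j(p)\le c\sqrt nR/j$ on $B$, and $N(\varepsilon)\le C(1+R/\varepsilon)$. Apply Proposition 10 at $\varepsilon/C_1$.

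For the last assertion, if $f_i$ has modulus $m_i>0$, then $\nabla F_i$ is Lipschitz continuous with constant $\|M_i\|^2/m_i$. □

When all $f_i$ are strongly convex, the condition on the moduli can be met by rescaling the objective before running the method. No smoothness of the $f_i$ and no rank condition on the $M_i$ is needed.

One might expect a run with every $\mu_{ik}=\beta$ to behave like (17) with parameter $\beta$, since the two solve subproblems with the same penalty. For monotone inclusions this expectation is false.

**Proposition 16.** *Let $n=2$, and fix $\beta>0$ with $\beta\ne\sqrt2$. For each sufficiently small $\varepsilon>0$ there are linear monotone operators $T_1,T_2$ on $\mathbb R^3$ such that, with $p^*=0$ and $R=1$:*

1. *Iteration (17) with parameter $\beta$ reaches $\|g(x,y)\|\le\varepsilon^2$ from every point of $B$ in $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ iterations.*
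2. *From some point of $B$, every synchronous run has $K(\varepsilon)\ge1/(C\varepsilon)$. This includes the runs with all $\mu_{ik}=\beta$, if $\beta\in[\underline\mu,\bar\mu]$.*

*Proof.* Put $a=\sqrt\varepsilon$, $v=(1,0,1)$ and $v'=(3,0,1)$. Define

$$
\Sigma z=(-z_2,z_1,0),\qquad \Omega z=\langle v',z\rangle v'+v\times z,\qquad T_1=\Sigma+a\Omega,\qquad T_2=-\Sigma .
$$

Both operators are monotone. For the moment let $\beta>0$ be arbitrary, and set

$$
\Phi=I+\beta\Sigma,\qquad G=\Phi^\top\Phi=\operatorname{diag}(1+\beta^2,1+\beta^2,1).
$$

We first locate the eigenvalues of $G^{-1}\Omega$. If $\Omega z=\zeta Gz$ with $0\ne z\in\mathbb C^3$, then

$$
(\operatorname{Re}\zeta)\,z^*Gz=|v'^\top z|^2. \tag{18}
$$

Suppose $\operatorname{Re}\zeta=0$. Then $v'^\top z=0$ and $v\times z=\zeta Gz$. We cannot have $\zeta=0$, since $z$ would be a multiple of $v$ and $v'^\top v\ne0$. Thus $\zeta$ is nonreal and $(Gv)^\top z=0$. The real and imaginary parts of $z$ are then linearly independent and orthogonal to both $v'$ and $Gv$. So $Gv$ is parallel to $v'$, which forces $\beta=\sqrt2$. For every other $\beta$, all eigenvalues have positive real part.

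For $\beta=\sqrt2$ we have $Gv=v'$, and the plane orthogonal to $v'$ is invariant under $G^{-1}\Omega$. By (18) and the preceding argument, the eigenvalues on that plane are purely imaginary and nonzero. They are simple, because the third eigenvalue is real.

In the variables $\xi_i=z+\beta w_i$, iteration (17) is the linear map

$$
\mathcal M(\xi_1,\xi_2)=\tfrac12(\xi_1+\mathcal R_2\xi_2,\ \xi_2+\mathcal R_1\xi_1),\qquad \mathcal R_i=2(I+\beta T_i)^{-1}-I .
$$

It has norm at most $1$. Its eigenvalues are $(1\pm\sqrt\chi)/2$, where $\chi$ ranges over the eigenvalues of

$$
\mathcal R_2\mathcal R_1=I-2a\beta\,\Phi^{-\top}\Omega\Phi^{-1}+O(a^2).
$$

The matrix $\Phi^{-\top}\Omega\Phi^{-1}$ is similar to $G^{-1}\Omega$. Hence three eigenvalues of $\mathcal M$ are $O(a)$. The others are $1-a\beta\zeta/2+o(a)$, with $\zeta$ an eigenvalue of $G^{-1}\Omega$. When $\zeta$ is simple, the remainder is $O(a^2)$.

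If $\beta\ne\sqrt2$, the spectral radius of $\mathcal M$ is at most $1-ca$ for small $a$, where $c>0$ depends on $\beta$. The Schur form of this $6\times6$ contraction gives $\|\mathcal M^j\|=O(j^5(1-ca)^{j-5})$, uniformly in small $a$. Since $\|g(x,y)\|=O(\|\xi\|)$, the first assertion follows.

Taking $\beta=\sqrt2$ shows that $J$ has an eigenvalue $\lambda$ with $|1-\lambda|\ge c'a$ and $|\lambda|\ge1-c''a^2$, for absolute constants $c',c''>0$. Thus

$$
\sup_{p\in B}\gamma_j(p)=\|J^j(I-J)\|/h\ge c'a(1-c''a^2)^j .
$$

For small $a$, it follows that $N(4\varepsilon)\ge\varepsilon^{-1}\log(1/\varepsilon)/C$. Proposition 12 gives the second assertion. □

Consequently, for $n=2$, Proposition 10 becomes false if $N$ is defined by (17) with any parameter other than $\sqrt n$. That value is determined by the norm used in the projection step, and the choice of the $\mu_{ik}$ within fixed bounds does not change it.

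Our last result shows that stale information can do something that synchronous tuning cannot.

**Proposition 17.** *Let $n=2$ and $T_1=T_2=\partial\max\{\cdot,0\}$ on $\mathbb R$. This corresponds to (1) with $f_i$ the indicator of $[0,1]$, $M_i=-1$ and $b_i=0$. Start from $z^0=R>6$ and $w^0=0$.*

1. *For any fixed bounds in Assumption 2, every synchronous run has $K(1/2)\ge R/C$.*
2. *There is a run with exact subproblem solutions, $M=2$, $D=0$, $\rho_k=3/2$ and $\mu_{ik}\in[2,32]$ that reaches $g^k=0$ within $2\log_2R+3$ iterations.*

*Proof.* We have $|A|(p^0)\le2$, and $J(z,0)=(z-\sqrt2,0)$ for $z\ge\sqrt2$. Thus $\gamma_j(p^0)=2$ for $j<\lfloor R/\sqrt2\rfloor$. Lemmas 11 and 4(3) prove the first assertion.

For the second, write the dual iterate as $(w,-w)$. The point $(x,y)\in\operatorname{Gph}T_i$ with $x+\mu y=t$ is $(t-\mu,1)$ if $t\ge\mu$, and $(t,0)$ if $t\le0$. Put

$$
\varphi=(z-x_1)(y_1-w)+(z-x_2)(y_2+w),\qquad \tau=(y_1+y_2)^2+\tfrac12(x_1-x_2)^2 .
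$$

When $\varphi>0$, the projection step is

$$
\theta=\frac{3\varphi}{2\tau},\qquad z\leftarrow z-\theta(y_1+y_2),\qquad w\leftarrow w-\tfrac12\theta(x_1-x_2).
$$

One configuration will recur. Suppose that just before a projection $y_1=y_2=1$, $x_2=x_1-4$, $w\ge0$ and $G:=z-x_1\ge0$. Then $\varphi=2G+4+4w$ and $\tau=12$, so

$$
w_{\rm new}=-(G/2+1),\qquad z_{\rm new}-x_2=G/2+3-w. \tag{19}
$$

Call a state *ready with value $W$* if

$$
W\ge2,\qquad w=-W,\qquad y_2=1,\qquad \Gamma:=z-x_2\in[0,W+2].
$$

In iteration $0$, use parameters $2$ and $6$ for the two blocks. By (19), the resulting state is ready with value $2$. From each ready state we process block 1 and then block 2, in separate iterations. There are two cases.

*Case 1: $z>4W+8$.* Process block 1 with $\mu=4$. Then $x_1=z-4W-4>4$ and $y_1=1$. Put $U=x_2-x_1=4W+4-\Gamma\ge3W+2$. We have

$$
\varphi=UW+4W+4+\Gamma\in[U(W+1),U(W+2)],\qquad \theta=\frac{3\varphi}{8+U^2}\le\frac32 .
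$$

Using $U^2\ge8W$, the new iterate $(z',w')$ satisfies

$$
w'=-W+\theta U/2\in[W/2,\ W/2+3],\qquad G=z'-x_1\in[4W+1,\ 4W+4].
$$

Process block 2 with $\mu=(G+4)/(w'+1)\in[2,8]$. This gives $x_2=x_1-4>0$ and $y_2=1$. By (19), the next state is ready with value $G/2+1\ge2W$.

*Case 2: $z\le4W+8$.* Process block 1 with $\mu=8$. Then $x_1=z-8W\le0$ and $y_1=0$. Put $U=x_2-x_1=8W-\Gamma\ge7W-2\ge12$. Now

$$
\varphi=UW+\Gamma\in[UW,U(W+1)],\qquad \theta=\frac{3\varphi}{2+U^2}\le1,
$$

and therefore

$$
w'\in[W/4,\ (W+3)/2],\qquad G=z'-x_1\in[8W-1,\ 8W].
$$

Process block 2 with $\mu=G/w'\in[6,32]$. Its proximal argument is $z'-\mu w'=x_1\le0$. Hence $x_2=x_1$ and $y_1=y_2=0$, so $g=0$.

The value of $z$ never increases, and $W\ge2^j$ at the $j$th occurrence of Case 1. That case therefore occurs at most $\log_2R$ times, after which Case 2 finishes the construction. □

**Remark 1.** Proposition 17 shows that the terms $\theta_j^2$ in Lemma 11 cannot be dropped. Its fast run makes a new block multiplier nearly agree with a stale one, which produces a very large $\theta_k$. The construction is one-dimensional, and we do not propose it as a general acceleration rule.

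**Remark 2.** The factor $\Lambda$ in Proposition 10 is necessary, even for synchronous runs. Let each $T_i$ be the normal cone of $\{0\}\subset\mathbb R$. Then $J(z,w)=(0,w)$, so $N(\varepsilon)\le2$. The exact synchronous run with $\mu_{ik}=\sqrt n$ and $\rho_k=1/2$ halves $z$ at every iteration and has $\|g^k\|=\sqrt n|z^k|$. From $z^0=R$, it needs a number of iterations of order $\log(R/\varepsilon)$.

**Remark 3.** We have not determined whether the factor $\log(eN(\varepsilon))$ in (13) is necessary when the $\theta_k$ are unbounded. Also, the operators in Proposition 16 are not subdifferentials, so that result does not decide whether other penalties could serve as the reference for problem (1) alone.
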